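# LIMIT SETS IN ADAPTIVE CONTROL OF MARKOV CHAINS WITH A FINITE INADEQUATE PARAMETER SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a finite controlled Markov chain is run by selecting one of finitely many models by maximum likelihood and applying a stationary law attached to that model. Even if all the models are wrong, the limit points of the transition frequencies form a compact connected subset of the polytope spanned by the $r$ stationary laws. We show that, for suitable models, every nonempty such subset is the limit set almost surely. We assume that each stationary law is irreducible and has a transition probability in $(0,1/2)$, and we allow the controls to be duplicated. Whatever the subset, $O(r)$ models suffice, and $r$ are needed to obtain the whole polytope. Without duplicated controls, every continuum in $\mathbb R^d$ is homeomorphic to the limit set of a two-state example, simultaneously for an open set of true transition probabilities.

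## 1. INTRODUCTION

The true system, or *plant*, is specified by

(i) a finite state space $S$ and an initial state $x_0$,

(ii) a finite control set $Z(i)$ for each $i\in S$,

(iii) transition probabilities $p(i,j;z)$.

List its stationary laws as $\eta_1,\dots,\eta_r$, where $r=\prod_i|Z(i)|$. We assume the following.

**B1** Under every $\eta_s$ the chain is irreducible.

**B2** Under every $\eta_s$ some transition probability lies in $(0,1/2)$.

B2 excludes only laws under which every transition is either certain or a fair coin toss. Let $\pi_s$ be the invariant distribution under $\eta_s$, and put
$$q_s(i,j,z)=\pi_s(i)\,p(i,j;z)\,I(z=\eta_s(i)),\qquad G=\{q_1,\dots,q_r\}.$$

We allow controls to be duplicated: the controller chooses a pair $(z,\ell)$, and the plant ignores the *label* $\ell$. A *scheme* consists of

(i) a finite set of labels and a finite, linearly ordered parameter set $A$,

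(ii) for each $\alpha\in A$, a model $p(i,j;z,\ell,\alpha)$ which vanishes exactly when $p(i,j;z)$ does,

(iii) for each $\alpha\in A$, a law $\zeta(\alpha,\cdot)$ assigning a pair $(z,\ell)$ to each state.

At time $n$ the scheme applies $(z_n,\ell_n)=\zeta(\hat\alpha_n,x_n)$. Here the maximum likelihood estimate (MLE) $\hat\alpha_n$ is the first element of $A$ maximizing
$$\Lambda_n(\alpha)=\prod_{m<n}\frac{p(x_m,x_{m+1};z_m,\ell_m,\alpha)}{p(x_m,x_{m+1};z_m)} .$$
This is the adaptive law of Borkar and Varaiya [1], and their assumptions A1–A5 hold. We study the set $\operatorname{Lim}\rho_n$ of limit points of the frequencies
$$\rho_n(i,j,z)=\frac1n\sum_{m<n}I(x_m=i,\ x_{m+1}=j,\ z_m=z).$$
It determines the limit points of the time average of every cost $c(i,j,z)$.

If $A$ contains the true model, the MLE is consistent under Mandl's identifiability condition [2], and it is eventually constant even without that condition [3]. For a wrong parameter set, [1, Lemma 5.2] shows that $\operatorname{Lim}\rho_n$ lies a.s. in the convex hull $\operatorname{co}G$. Since $\rho_{n+1}-\rho_n\to0$, it is a *continuum*, that is, a nonempty compact connected set. These facts hold for every control law. One might expect much more of a law which merely compares finitely many likelihoods. We show that, when labels are allowed, there is no further restriction on the limit set.

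Particular examples of nonconvergence are known. One in [3] has the estimate alternating between two values, and Nyarko [4] found cycles in Bayesian learning. Esponda and Pouzo [5] describe steady states in misspecified decision processes. Esponda, Pouzo and Yamamoto [6] derive a differential inclusion for the action frequencies of a misspecified learner, and give examples where these frequencies do not converge. We know of no earlier determination of the possible limit sets.

The closest result in form is that of Hellouin de Menibus and Sablik [7], who realize prescribed sets of limit measures by making a cellular automaton compute. We also embed a computation, and its deterministic ingredients have precedents. Gamarnik and Katz [8] encode counter machines in a Skorokhod problem. Our clock systems are a variant of the Waterfall Model [9], a known universal model of computation. Replicator dynamics in games can also simulate Turing machines [10], and storing an infinite sequence in a real coefficient is familiar from [11].

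The obstacle here is noise, since evidence which favors one model over another on one outcome must favor the other on some other outcome. Our main device is a choice of models under which, after the first informative observation, noise affects how long each estimate is held but not which estimate comes next.

That device is given in Section 2. Section 3 supplies the programs it will run. Section 4 proves the realization theorems and Section 5 the lower bound on $|A|$. Limitations are discussed in Section 6. Throughout, $|w|$ is the $\ell_1$ norm of a vector, $\Delta_r$ is the simplex of probability vectors in $\mathbb R^r$, and $c_0$ is an absolute constant whose value may change between statements.

## 2. LIKELIHOOD RATIOS AS CLOCKS

**Definition 2.1** A *clock system* is a finite set $N$ of clocks with the following data: a step $u(a)>0$ and a set $B(a)\subset N$ containing $a$, for each $a\in N$; and initial readings $y_0\in[0,1]^N$ whose minimum is $0$. It evolves by
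$$a_k=\arg\min_{a\in N}y_k(a),\qquad y_{k+1}=y_k+u(a_k)\,\mathbf 1_{B(a_k)} .$$
We say that $a_k$ makes move $k$. The system is *regular* if the minimizer is unique for every $k$.

Fix a clock system and a *coloring* $s:N\to\{1,\dots,r\}$. We build a scheme from them.

Call $(i,z)$ *informative* if $0<p(i,j;z)<1/2$ for some $j$, and fix one such state $j^*=j^*(i,z)$. For an informative pair and $0<t<1$, define
$$\chi(i,j,z)=\begin{cases}-1,&j=j^*,\\ +1,&j\ne j^*,\end{cases}\qquad
p^t(i,j;z)=\begin{cases}t,&j=j^*,\\[2pt] \dfrac{(1-t)\,p(i,j;z)}{1-p(i,j^*;z)},&j\ne j^*.\end{cases}$$
For other pairs put $\chi=0$ and $p^t=p$. Write $\chi_m=\chi(x_m,x_{m+1},z_m)$. By B1 and B2,
$$\mu_s:=\langle q_s,\chi\rangle>0,\qquad s=1,\dots,r. \tag{2.1}$$

Take two copies $N^+,N^-$ of $N$, colored like $N$, and an extra element $*$ of color 1. Let $A=\{*\}\cup N^+\cup N^-$, with $*$ first in the order. The labels are also the elements of $A$. Set
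$$\zeta(\alpha,i)=(\eta_{s(\alpha)}(i),\alpha),\qquad p(i,j;z,\ell,\beta)=p^{t(\ell,\beta)}(i,j;z),$$
where $t$ is defined as follows. For $\ell=a^\varepsilon$, with $\varepsilon=\pm$, let
$$\tau_\ell=16^{u(a)},\qquad F(\ell)=B(a)^\varepsilon\cup N^{-\varepsilon}\cup\{*\},$$
$$t(\ell,\beta)=\begin{cases}\tau_\ell/(1+\tau_\ell),&\beta\in F(\ell),\\ 1/(1+\tau_\ell),&\beta\notin F(\ell).\end{cases} \tag{2.2}$$
For the label $*$, put $\gamma(b)=0.99\cdot16^{-y_0(b)}$ and
$$t(*,b^-)=\gamma(b),\qquad t(*,b^+)=1-\gamma(b),\qquad t(*,*)=\tfrac12. \tag{2.3}$$

**Lemma 2.1** If the clock system is regular, there are a random sign $\varepsilon$ and a.s. finite stopping times $T_0<T_1<\cdots$ such that, almost surely,

(i) for $n<T_0$, $\Lambda_n$ is constant on $A$ and $\hat\alpha_n=*$;

(ii) for $T_k\le n<T_{k+1}$, the unique maximizer of $\Lambda_n$ is $a_k^\varepsilon$;

(iii) $\sum_{T_k\le m<T_{k+1}}\chi_m=1$ for every $k$;

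(iv) $\Lambda_n(\beta)\to0$ for every $\beta\in A$.

By (iv), $A$ is inadequate in the sense of [1, Definition 5.1].

*Proof* Let $Y_n=-\log_{16}\Lambda_n$. Until an informative pair is used, all likelihoods are equal and the law $\eta_1$ is applied. By B1 and B2, such a pair is eventually used. Let $T_0$ be the time just after that transition, and $\varepsilon$ the sign of $\chi$ on it. We claim that at each $T_k$

(a) $Y_{T_k}(b^\varepsilon)-y_k(b)$ does not depend on $b\in N$;

(b) $Y_{T_k}(\beta)>\min_bY_{T_k}(b^\varepsilon)$ for every $\beta\notin N^\varepsilon$.

By (2.3), the likelihoods at time $T_0$ of $b^\varepsilon$, $b^{-\varepsilon}$ and $*$ are proportional to $\gamma(b)$, $1-\gamma(b)$ and $1/2$. Now $\max\gamma=0.99$, while $1-\gamma(b)\le1-0.99/16<0.99$. So the claim holds for $k=0$.

Suppose it holds for $k$. By regularity, $\ell=a_k^\varepsilon$ is the unique minimizer of $Y_{T_k}$. Under label $\ell$, the probability which a model in $F(\ell)$ gives to the observed transition is $\tau_\ell^{-\chi_m}$ times that given by a model outside $F(\ell)$. Put $W_n=\sum_{T_k\le m<n}\chi_m$. If $\ell$ is used at times $T_k,\dots,n-1$, then
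$$Y_n(\beta)=Y_{T_k}(\beta)+u(a_k)\,W_n\,I(\beta\in F(\ell))+(\text{a term independent of }\beta). \tag{2.4}$$
Since $\ell\in F(\ell)$, it remains the unique minimizer as long as $W_n\le0$.

During this period a single stationary law is applied, so by (2.1) and the ergodic theorem $W_n$ eventually becomes positive. Let $T_{k+1}$ be the first time it does. The increments of $W_n$ lie in $\{-1,0,1\}$, so $W_{T_{k+1}}=1$ exactly. Now (2.4) gives (a) for $k+1$. Every $\beta\notin N^\varepsilon$ belongs to $F(\ell)$, so $Y(\beta)-Y(\ell)$ has stayed positive, which gives (b). This proves (i)–(iii).

Some clock moves infinitely often, so $\min y_k\to\infty$. Hence each clock lies in $B(a_k)$ infinitely often, and each $\beta\in A$ lies in $F(\ell)$, $\ell=a_k^\varepsilon$, for infinitely many $k$. The last transition of such a move multiplies $\Lambda_n(\beta)$ by at most $2/(1+\tau_\ell)<1$. The nonnegative martingale $\Lambda_n(\beta)$ converges a.s., and therefore its limit is $0$. ∎

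Next we relate the frequencies of the chain to those of the colors. Define
$$\Phi(w)=\frac{\sum_s(w_s/\mu_s)\,q_s}{\sum_sw_s/\mu_s},\qquad w\in\Delta_r .$$

**Lemma 2.2** Suppose the clock system is regular and the color changes $o(k)$ times in the first $k$ moves. Let $\kappa_k\in\Delta_r$ be the color frequencies of these moves. Then $\operatorname{Lim}\rho_n=\Phi(\operatorname{Lim}\kappa_k)$ a.s.

*Proof* Let $s_m=s(\hat\alpha_m)$, and let $n_s(n)$ be the number of $m<n$ with $s_m=s$. Each move lasts at least one time step, so $s_m$ changes $o(n)$ times before time $n$.

Given a function $\varphi(i,j,z)$, B1 provides a solution $v_s$ of the Poisson equation
$$\sum_jp(i,j;\eta_s(i))\,[\varphi(i,j,\eta_s(i))+v_s(j)]=\langle q_s,\varphi\rangle+v_s(i).$$
The variables
$$I(s_m=s)\,[\varphi(x_m,x_{m+1},z_m)-\langle q_s,\varphi\rangle+v_s(x_{m+1})-v_s(x_m)]$$
are bounded martingale differences, and their $v_s$ terms telescope between changes of color. Hence
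$$\sum_{m<n}I(s_m=s)\,\varphi(x_m,x_{m+1},z_m)=n_s(n)\langle q_s,\varphi\rangle+o(n)\quad\text{a.s.} \tag{2.5}$$

Taking indicators for $\varphi$ gives $\rho_n=\sum_s(n_s(n)/n)\,q_s+o(1)$. Taking $\varphi=\chi$ and using Lemma 2.1(iii) gives
$$n_s(T_k)=k\kappa_k(s)/\mu_s+o(T_k).$$
Summing over $s$, we find $T_k\sim\sum_sk\kappa_k(s)/\mu_s$, and so $\rho_{T_k}-\Phi(\kappa_k)\to0$. The last sum tends to infinity with bounded increments, so $T_{k+1}/T_k\to1$. Finally, $|\rho_n-\rho_{T_k}|\le2(n-T_k)/n\to0$ for $T_k\le n<T_{k+1}$. ∎

## 3. PROGRAMS

Fix $0<\theta\le1/2$.

**Definition 3.1** A *program* has finitely many registers: integer *counters*, initially $0$, and one real register $X$, initially $\theta$. It is a finite list of instructions of the following kinds.

- *inc* $R$ adds 1 to the counter $R$.
- *dec* $R$ subtracts 1 from the register $R$.
- *rot* adds $\theta$ to $X$.
- *test* $R$ asks whether $R$ is *low*, meaning $R=0$ for a counter and $X<1-\theta$ for $X$.
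- *halt* stops the program.

Each instruction $\nu$ other than *halt* has a successor $\nu'$. A test also has a successor $\nu''$, which is taken instead when the register is low.

The program is *legal* if its run decrements a counter only when it is positive, decrements $X$ only when $X>1$, and executes *rot* only when $X<1$. We also require that $\theta$ be irrational if any instruction involves $X$.

**Lemma 3.1** A legal program with $L$ instructions is simulated by a regular clock system with at most $3L+1$ clocks. Each executed instruction other than *halt* takes two or three moves. After *halt*, a single clock makes all the moves. The sets $N$ and $B(a)$ do not depend on $\theta$, and $u$ and $y_0$ are affine in $\theta$.

*Proof* Give each instruction $\nu$ a *head* $h_\nu$, and let $H$ be the set of heads. Give each instruction other than *halt* a *finisher* $f_\nu$, and each test a *gauge* $g_\nu$. Add one more clock $e$. All steps are 1, except that $u(e)=1+\theta$.

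A gauge which tests a counter $R$ is said to *display* $R+1/2$. A gauge which tests $X$ displays $X+\theta/2$, and $e$ displays $X$. Let $D(R)$ be the set of clocks attached in this way to the register $R$, and put $\lambda=1-\theta/2$. All displayed values are positive, and a register is low exactly when its gauges display less than $\lambda$. No displayed value equals $\lambda$. When $X$ is used, this follows from $X=k\theta-m$ with integers $k\ge1$, $m\ge0$ and $\theta$ irrational.

For *halt*, set $B(h_\nu)=N$. For the other instructions define two sets.

| $\nu$ | $E_\nu$ | $C_\nu$ |
|---|---|---|
| inc $R$ | $\{f_\nu\}$ | $D(R)$ |
| dec $R$ | $\{f_\nu\}\cup D(R)$ | $\emptyset$ |
| test $R$ | $\{f_\nu,g_\nu\}$ | $\{g_\nu\}$ |
| rot | $\{f_\nu\}\cup D(X)$ | $\emptyset$ |

Then put
$$\begin{aligned}
B(h_\nu)&=\{h_\nu\}\cup\big(N\setminus(H\cup E_\nu)\big),&
B(f_\nu)&=\{f_\nu\}\cup C_\nu\cup(H\setminus\{h_{\nu'}\}),\\
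B(g_\nu)&=\{f_\nu,g_\nu\}\cup(H\setminus\{h_{\nu''}\}),& B(e)&=D(X).
\end{aligned}$$

We maintain the following invariant. When $t$ instructions have been executed and $\nu$ is next:

- $h_\nu$ reads $t$, and every other head reads $t+1$;
- every finisher reads $t+\lambda$;
- every remaining clock reads $t$ plus the value it displays.

For $t=0$ this defines $y_0\in[0,1]^N$.

Assume the invariant holds. Then $h_\nu$ is the unique minimizer. If $\nu$ is *halt*, it remains so forever. Otherwise, after it moves, all heads read $t+1$ and the clocks in $E_\nu$ are unchanged. All other clocks have advanced by 1 and read more than $t+1$. There are four cases.

*inc* $R$. The clock $f_\nu$ moves next. The clocks in $D(R)$ have then advanced by 2 in all, as required.

*dec* $R$. By legality, the clocks in $D(R)$ read more than $t+1$. So $f_\nu$ moves next, and $D(R)$ has not advanced, as required.

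*test* $R$. If $R$ is low, $g_\nu$ moves next, and otherwise $f_\nu$ does. Either way both advance by 1.

*rot*. The readings $t+X$ of $e$ and $t+\lambda$ of $f_\nu$ are distinct and less than $t+1$. The gauges of $X$ always read more than $e$. Neither of $e,f_\nu$ affects the other, and each reads more than $t+1$ after its own move. So they make the next two moves, in some order, and $D(X)$ advances by $1+\theta$.

In each case the minimizers are unique, the head of the correct successor ends at $t+1$, and the other heads end at $t+2$. Thus the invariant holds for $t+1$. ∎

A *source* is a legal program with distinguished counters $w=(w_1,\dots,w_r)$ which it never decrements, and such that $|w|\to\infty$ unless it halts. Let $w^j$ be the value of $w$ after $j$ instructions. Put $\bar w^j=w^j/|w^j|$ once $w^j\neq0$.

**Lemma 3.2** From a source with $L$ instructions one can construct a regular colored clock system with at most $c_0(L+r)$ clocks, depending on $\theta$ as in Lemma 3.1, with these properties.

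(i) If the source halts, one clock of color 1 makes all but finitely many moves.

(ii) If it does not halt, the color changes $o(k)$ times in $k$ moves. Moreover, there are disjoint sets $N_1,\dots,N_r$ of 12 clocks each, with $N_s$ of color $s$, such that
$$\frac1k\sum_{l<k}\mathbf 1_{\{a_l\}}-\frac1{12}\sum_s\bar w_s^{\,j(k)}\,\mathbf 1_{N_s}\to0 . \tag{3.1}$$
Here $j(k)$ is nondecreasing and takes every nonnegative integer value. In particular, $\operatorname{Lim}\kappa_k=\operatorname{Lim}\bar w^j$.

*Proof* Apply Lemma 3.1 to the following program, where $U_1,U_2,U_3$ are new counters and the loop over $s$ is written out in full.

```
inc U1
repeat forever:                              (a stage)
    while U1 > 0:
        dec U1; inc U2; inc U2
        for s = 1,...,r:                     (a sweep)
            while w_s > 0: dec w_s; inc U3
            while U3 > 0:  dec U3;  inc w_s
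    while U2 > 0: dec U2; inc U1
    execute the next instruction of the source
```

The last line uses one flag counter for each instruction of the source, with the flag of the initial instruction set at the start. It tests the flags in turn, clears the one that is set, performs that instruction, and sets the flag of its successor. The whole program is legal and has $O(L+r)$ instructions.

Let $N_s$ consist of the heads and finishers of the six instructions in the two inner loops for $s$. Give these clocks color $s$, and give color 1 to every clock outside $\bigcup_sN_s$. Part (i) follows.

Stage $j=0,1,\dots$ contains $2^j$ sweeps, each beginning and ending with $w=w^j$. In one sweep, each clock of $N_s$ moves $w_s^j$ or $w_s^j+1$ times. The stage contains $O(2^j)$ other moves and $O(2^j)$ changes of color, with constants depending on the program.

Suppose move $k$ falls in stage $j=j(k)$, after $\sigma$ complete sweeps, so that $2^j-1\le\sigma<2^{j+1}$. We have $|w^j|\le j$ and
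$$\sum_{i<j}2^i|w^i-w^j|\le\sum_{i<j}2^i(j-i)\le2^{j+1}.$$
Consequently
$$\sum_{l<k}\mathbf 1_{\{a_l\}}=\sigma\sum_sw_s^j\mathbf 1_{N_s}+O(2^j),\qquad k=12\sigma|w^j|+O(2^j).$$
Since $|w^j|\to\infty$, we get $2^j=o(k)$, and (ii) follows. ∎

The next fact is classical in the theory of digit frequencies [12]. We include a proof.

**Lemma 3.3** For every continuum $C\subset\Delta_r$ there is a sequence $\sigma_1,\sigma_2,\dots$ in $\{1,\dots,r\}$ whose frequency vectors have limit set $C$.

*Proof* Fix a point of $C$. For each $n$ there is a finite sequence in $C$ which begins and ends at that point, has steps smaller than $1/n$, and is $1/n$-dense in $C$. Concatenating these gives points $d_0,d_1,\dots$ with limit set $C$ and $d_{l+1}-d_l\to0$.

Put $b_m=d_l$ for $2^l\le m<2^{l+1}$. For $n$ in the same range,
$$\Big|\frac1n\sum_{m=1}^nb_m-d_l\Big|\le\sum_{i<l}2^{i-l}|d_i-d_l|\to0 .$$
Choose $\sigma_n$ to index a largest coordinate of $\sum_{m\le n}b_m-\sum_{m<n}\mathbf 1_{\{\sigma_m\}}$. The coordinates sum to 1, so this one is positive. By induction, $\sum_{m\le n}(b_m-\mathbf 1_{\{\sigma_m\}})$ has all coordinates greater than $-1$. They sum to zero, so this vector is bounded. ∎

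**Lemma 3.4** For each $r$ there is one program, with at most $c_0r$ instructions, having the following property. For every continuum $C\subset\Delta_r$ there is a dense set of $\theta\in(0,1/2)$ for which it is a nonhalting source with $\operatorname{Lim}\bar w^j=C$.

*Proof* Let $\theta$ be irrational. A *turn* tests $X$, executes *rot*, and then decrements $X$ if the test did not find it low. Turns are legal. After $m$ turns, $X$ is the fractional part of $(m+1)\theta$ and has been decremented $\lfloor(m+1)\theta\rfloor$ times. Keep the parity of this number in a counter.

Two more counters, used like $U_1,U_2$ above, give a routine of fixed length whose $k$th call makes $2^{k-1}$ turns. After that call the parity is $\lfloor2^k\theta\rfloor\bmod2$, the $k$th binary digit of $\theta$. The program cycles forever through $s=1,\dots,r$. For each $s$ it reads the next digit, using a copy of the routine, and increments $w_s$ if the digit is 1.

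Take $\sigma_l$ from Lemma 3.3. Begin the expansion of $\theta$ with any word which starts with 0 and has length divisible by $r$. For $l=1,2,\dots$ append $r$ digits with a single 1 in position $\sigma_l$, followed by $lr$ zeros. The expansion is not eventually periodic, so $\theta$ is irrational. After finitely many initial increments, the counters are incremented in the order $\sigma_1,\sigma_2,\dots$. Hence $\operatorname{Lim}\bar w^j=C$. The freedom in the initial word gives density. ∎

## 4. LIMIT SETS

**Theorem 4.1** Let the plant satisfy B1 and B2. There is a family of schemes, indexed by $\theta\in(0,1/2)$, with the following properties.

(i) The set $A$, the labels and $\zeta$ do not depend on $\theta$. There are at most $c_0r$ parameter values and as many labels. The model probabilities are analytic in $\theta$.

(ii) For every continuum $K\subset\operatorname{co}G$ there is a dense set of $\theta$ for which
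$$\operatorname{Lim}\rho_n=K\quad\text{a.s.}$$

(iii) For these $\theta$, almost surely, $\Lambda_n$ has a unique maximizer from the first informative observation onward.

Consequently, a set is the almost sure limit set of some scheme if and only if it is a continuum in $\operatorname{co}G$.

*Proof* Take the program of Lemma 3.4, convert it to a colored clock system by Lemma 3.2, and build the scheme of Section 2. Then $|A|=2|N|+1$, and (i) follows from (2.2) and (2.3).

The map $\Phi:\Delta_r\to\operatorname{co}G$ is continuous and onto, and its fibers are convex. Hence $C=\Phi^{-1}(K)$ is compact and nonempty. Suppose it were the union of two disjoint nonempty compact sets. Each fiber over $K$, being connected, would lie in one of them. Their images would then disconnect $K$. So $C$ is a continuum.

Choose $\theta$ for $C$ by Lemma 3.4. Lemmas 3.2 and 2.2 give $\operatorname{Lim}\rho_n=\Phi(C)=K$ a.s., and Lemma 2.1 gives (iii). The necessity in the last assertion was recalled in Section 1. ∎

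In Theorem 4.1 the labels have no effect on the plant and are not recorded by $\rho_n$. The next result has no labels. Every control is recorded, and the true system may vary over an open set.

**Theorem 4.2** Let $C\subset\mathbb R^d$ be a continuum. On $S=\{1,2\}$ there are a control set $Z$, a parameter set $A$ with $|A|=|Z|\le c_0(d+1)$, models $p(i,j;z,\alpha)$ and laws $\zeta(\alpha,\cdot)$ with the following property. For every plant satisfying
$$0<p(i,2;z)<\tfrac12\qquad\text{for all }i\in S,\ z\in Z, \tag{4.1}$$
the set $\operatorname{Lim}\rho_n$ is almost surely homeomorphic to $C$.

*Proof* Embed $C$ affinely in $\Delta_{d+1}$, and take the clock system given by Lemmas 3.4 and 3.2 with $d+1$ colors. Define $A$ as in Section 2, and set
$$Z=A,\qquad\zeta(\alpha,i)=\alpha,\qquad p(i,2;z,\beta)=t(z,\beta).$$
These data do not involve the plant.

Let $\chi_m=1$ if $x_{m+1}=1$, and $\chi_m=-1$ otherwise. By (4.1), the conditional mean of $\chi_m$ is bounded below by a positive constant. The ratios between the models are as in Section 2. So the proof of Lemma 2.1 applies, with this bound in place of (2.1). By Azuma's inequality, the durations $T_{k+1}-T_k$ have uniformly exponential tails.

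Every move ends with a transition into state 1. Thus, given $\varepsilon$, the path segments of the moves $k\ge1$ are independent, and the law of each depends only on its control $a_k^\varepsilon$. Let $v(z)$ be the expected vector of transition counts in such a segment with control $z$, and put $v_s=\sum_{a\in N_s}v(a^\varepsilon)$. The strong law and (3.1) give
$$\frac{T_k}k\,\rho_{T_k}-\frac1{12}\sum_s\bar w_s^{\,j(k)}v_s\to0\quad\text{a.s.}$$
The tail bound also gives $T_{k+1}/T_k\to1$. Therefore $\operatorname{Lim}\rho_n=\Psi(C)$, where
$$\Psi(w)=\sum_sw_sv_s\Big/\sum_sw_s|v_s| .$$
The vectors $v_s$ are nonzero and have disjoint supports, because they involve different controls. So $\Psi$ is continuous and injective on the simplex. ∎

Thus the limit set can be a Menger sponge, a solenoid, or a nondegenerate continuum containing no arc, and a small perturbation of the true system does not change its topological type.

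The laws in Theorem 4.2 are optimal for their own models under a common cost. Take $c(i,j,z)=I(j=1)-1/(1+\tau_z)$ for $z\ne*$, and $c(i,j,*)=0$. Under model $\beta$, the expected cost of control $z$ is zero if $z=*$ or $\beta\in F(z)$, and positive otherwise. Hence $\zeta(\beta,\cdot)$ minimizes the average cost under $\beta$, though not uniquely.

The construction also limits what any effective convergence criterion can achieve. We use two facts from [13]: programs using counters alone compute all computable functions, and it is undecidable whether such a program halts.

**Corollary 4.1** Fix a plant satisfying B1 and B2, with rational probabilities and $r\ge2$. No algorithm, given a scheme with rational probabilities, distinguishes between these two cases:

(a) almost surely, $\hat\alpha_n$ is eventually constant and $\rho_n\to q_1$;

(b) almost surely, $\operatorname{Lim}\rho_n=\operatorname{co}G$.

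*Proof* For $C=\Delta_r$, the points $d_l$ in Lemma 3.3 can be chosen to form a computable sequence of rational vectors. Then $\sigma_l$ is computable, so some source which does not use $X$ has $\operatorname{Lim}\bar w^j=\Delta_r$.

Given a counter program $\Gamma$, modify this source so that it executes one instruction of $\Gamma$ after each increment of $w$, and halts if $\Gamma$ does. Build the scheme with $\theta=1/2$. All steps and initial readings are multiples of $1/4$, so (2.2) and (2.3) are rational. By Lemmas 3.2, 2.1 and 2.2, case (a) holds if $\Gamma$ halts and case (b) holds if it does not. ∎

## 5. SIZE OF THE PARAMETER SET

A scheme could conceivably imitate a stationary law that is attached to none of its parameters, by changing its estimate with the state. We show that it cannot do so on a set of times of upper density one. Only B1 is needed.

**Theorem 5.1** Consider any scheme. Let $\eta$ be a stationary law of the plant which, for every $\alpha\in A$, differs from $\zeta(\alpha,\cdot)$ with its labels removed. Then
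$$\liminf_n\frac1n\sum_{m<n}I(z_m\ne\eta(x_m))>0\quad\text{a.s.}$$
In particular, if $\operatorname{Lim}\rho_n=\operatorname{co}G$ with positive probability, then $|A|\ge r$.

*Proof* Let $\delta$ be the least positive transition probability in the plant or the models. Choose $h>0$ such that $\sum_j\sqrt{p_jp'_j}\le1-h$ for any two distinct rows $p,p'$ occurring in the models.

Fix a history of positive probability up to time $n$, and let $\alpha=\hat\alpha_n$. Let $P^\alpha$ be the law under which the scheme continues to choose the controls but the later transitions are drawn from model $\alpha$. Put
$$R_m(\beta)=\Lambda_m(\beta)/\Lambda_m(\alpha),\qquad V_m=\sum_{\beta\in A}\sqrt{R_m(\beta)},\qquad m\ge n .$$
Then $V_n\le|A|$. By the usual Hellinger computation, each summand is a $P^\alpha$-supermartingale. Its expected decrease is at least $h\sqrt{R_m(\beta)}$ whenever the rows of $\beta$ and $\alpha$ differ at the current state and labelled control.

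Suppose the estimate can change from $\beta$ to $\beta'$ at the next transition. Their current rows must differ, since otherwise their likelihood ratio would be unchanged, and ties are broken by a fixed order. So at least one of these rows differs from that of $\alpha$. We have $R_m(\beta)\ge1$. Also $R_m(\beta')\ge\delta$, because $R_{m+1}(\beta')\ge1$ on some outcome. The expected decrease of $V_m$ is therefore at least $h\sqrt\delta$. Summing over $m$,
$$E^\alpha[\text{number of changes of the estimate after time }n]\le\frac{|A|}{h\sqrt\delta}. \tag{5.1}$$

Call $m$ a *deviation* if $z_m\ne\eta(x_m)$. Choose an integer $l>|A|/(h\delta^{|S|+1/2})$, and put $L=l|S|$. Suppose that no continuation of positive probability has a deviation in $[n,n+L)$. Divide this interval into $l$ blocks of length $|S|$.

Let $\beta$ be the estimate at the start of a block, and let $i$ be a state at which its control differs from $\eta(i)$. By B1 there is a path from the current state to $i$, possible under $\eta$, with fewer than $|S|$ transitions. Since no deviations occur, this path is followed with conditional $P^\alpha$-probability at least $\delta^{|S|}$. On arrival at $i$, the estimate cannot be $\beta$. So the expected number of changes is at least $l\delta^{|S|}$, contradicting (5.1).

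Hence, after every history, the true conditional probability of a deviation in the next $L$ steps is at least $\delta^L$. Apply the martingale strong law to consecutive intervals of length $L$. It shows that the deviations a.s. have lower density at least $\delta^L/L$.

Finally, $q_s\in\operatorname{Lim}\rho_n$ requires the deviations from $\eta_s$ to have lower density zero. If this happens with positive probability for every $s$, each of the $r$ laws must be attached to some parameter. ∎

Together, Theorems 4.1 and 5.1 show that under B1 and B2 the number of models needed to realize every possible limit set lies between $r$ and $c_0r$.

## 6. DISCUSSION

When a finite parameter set contains the true model, the MLE settles after finitely many steps [3]. When it does not, and controls may be duplicated, Theorem 4.1 shows that the containment in [1, Lemma 5.2] and connectedness are the only general restrictions on $\operatorname{Lim}\rho_n$. No bound on the complexity of this set follows from the finiteness of $A$. Nor does it depend continuously on the models, since in Theorem 4.1 every continuum occurs in every interval of values of $\theta$.

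The construction needs the models to agree exactly with one another on many controls. In particular, Mandl's identifiability condition fails. Theorem 4.2 is stable under perturbation of the plant, but we make no such claim for perturbation of the models. Also, as in [1], the laws $\zeta(\alpha,\cdot)$ in Theorem 4.1 are prescribed and need not be optimal for a given cost. We have not determined which limit sets occur for generic models, for uniquely optimal laws, or for a given plant when its controls cannot be duplicated.
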